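# Universal Poisson Group Testing: One Test Matrix Attains the Counting Bound for Every Prior in the Poisson Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study nonadaptive group testing when each of $n$ subjects is defective with its own unknown probability. Only the mean number of defectives $\lambda$ is known, and the probabilities may be chosen *after* the test matrix is fixed. For $\lambda\to\infty$ and $\lambda=o(n)$, we prove that one matrix with $(1+o(1))\lambda\log_2(n/\lambda)$ tests and one decoder misclassify only $o(\lambda)$ subjects, simultaneously for all priors under which the number of defectives is asymptotically Poisson. This number of tests is optimal even for the uniform prior. The guarantee extends to clustered defectives and adversarial test errors, and it fails without the Poisson condition. If all probabilities are $o(1/\lambda)$ and $\lambda\le n^{1/8}$, the same number of tests gives exact recovery. If the probabilities are bounded by $p$ and $\lambda\le\sqrt n$, exact recovery takes $\lambda+\lambda^2p$ tests up to logarithmic factors.

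## I. Introduction

Group testing (GT) locates a few defective subjects in a large population by testing pools, each of which is positive exactly when it contains a defective [2], [3]. In nonadaptive GT, all pools are specified in advance by a binary test matrix.

The cost of the task depends on how the defectives arise. In combinatorial GT, one matrix must identify every set of at most $\lambda$ defectives, which takes $\Omega(\min\{\lambda^2,n\})$ tests [4]. In probabilistic GT, the defective set is usually uniformly random, and the benchmark is the counting bound $\lambda\log_2(n/\lambda)$. Scarlett and Cevher [5] attained this bound for approximate recovery. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [6] determined the threshold for exact recovery, which equals the counting bound up to $\lambda\approx n^{0.409}$. See [7] for a recent account.

Emad and Milenkovic [1] proposed Poisson GT for populations whose individual defect probabilities are unequal and hard to estimate. By Le Cam's theorem [8], the number of defectives is then close to Poisson, which suggests that its mean $\lambda$ is all a designer needs. Their analysis, however, assumes that sets of equal size are equally likely, and a heterogeneous population lacks this symmetry. Randomly relabeling the subjects restores it, but only when the prior is independent of the matrix. This shows that each prior is served by most matrices. It leaves open whether *some matrix serves every prior*, which is the relevant guarantee when a design is published, hard-wired or reused.

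Earlier results do not answer this question at the optimal number of tests. Methods for heterogeneous or correlated populations use the prior to choose the tests [9]–[11]. Deterministic constructions for probabilistic GT are analyzed under the uniform prior [12]–[14]. Selectors and list-disjunct matrices give approximate recovery of every set with $O(\lambda\log(n/\lambda))$ tests [15], [16], but Theorem 1 below shows that worst-case guarantees cannot reach the counting bound. Our model, in which an adversary chooses the instance up to a little randomness, is in the spirit of smoothed analysis [17].

We make three contributions. The main one, Theorem 2, is that a single matrix attains the counting bound for approximate recovery throughout the Poisson regime. For instance, an adversary who has seen the matrix may name any $L\lambda$ suspects, each of which is then defective with probability $1/L$, where $L\to\infty$ arbitrarily slowly. Second, Theorem 4 attains the same bound for exact recovery when the probabilities are $o(1/\lambda)$ and $\lambda\le n^{1/8}$. Third, Theorems 3 and 5 show how the cost of exact recovery rises from the probabilistic to the combinatorial scale as the largest probability grows.

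The main difficulty is that the adversary can distort the test statistics. For example, it can choose suspects that all avoid half of the tests. We partition the suspects, together with some other subjects, into boundedly many classes that account for all such distortion. The construction combines the entropy increment proof of the regularity lemma [18] with a closure operation of the kind used for sparse random graphs [19]. An analytic inequality then shows that no available distortion helps the adversary.

Section II defines the model. Sections III and IV treat approximate and exact recovery, each giving lower bounds and then constructions. Section V summarizes the results, and the Appendix verifies three properties of the random matrix.

## II. Problem setup

We write $\log$ for the natural logarithm, $\mathrm{KL}$ for relative entropy in nats, and $d_H$ for Hamming distance. The subjects are $[n]=\{1,\dots,n\}$, and each of the $m$ tests is identified with its pool. For $D\subseteq[n]$, the vector $\mathbf y(D)\in\{0,1\}^m$ records which tests meet $D$. In all asymptotic statements, $\lambda=\lambda(n)\to\infty$ and $\lambda=o(n)$.

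Let $\mathfrak B(\lambda,p)$ be the class of priors under which subjects are independently defective, with probabilities $p_i\le p$ and $\sum_ip_i\le\lambda$. We also allow correlations.

**Definition 1 (Poisson regime).** Let $K_1,K_2,\dots\subseteq[n]$ be finitely many clusters, let $\xi_j$ be independent Bernoulli$(p_j)$ variables, and let the defective set be $D=\bigcup_{j:\xi_j=1}K_j$. Put $\pi_i=\sum_{j:i\in K_j}p_j$. This prior belongs to $\mathfrak P(\lambda,\gamma)$ if
$$\sum_i\pi_i\le\lambda,\qquad \sum_i\pi_i^2\le\gamma\lambda,\qquad \sum_jp_j|K_j|^2\le\gamma\lambda^2. \tag{1}$$
The *Poisson regime* is $\gamma\to0$.

Independent priors have $K_i=\{i\}$, and the last condition is automatic for $\gamma\ge1/\lambda$. For such priors with $\sum_ip_i=\lambda\ge1$, Barbour and Hall [20] proved that the total variation distance between $|D|$ and Poisson$(\lambda)$ lies between $\frac1{32\lambda}\sum_ip_i^2$ and $\frac1\lambda\sum_ip_i^2$. Thus they are in the Poisson regime exactly when $|D|$ is asymptotically Poisson. The model of [1] is within total variation distance $o(1)$ of the *uniform prior* $p_i=\lambda/n$.

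An adversary may also flip up to $v$ test results. Given the observed vector $\tilde{\mathbf y}$, we use the smallest satisfying set decoder [21], adapted to errors. It returns a smallest set $\hat D$ with $d_H(\mathbf y(\hat D),\tilde{\mathbf y})\le v$. We need only the consequences
$$|\hat D|\le|D|,\qquad d_H(\mathbf y(\hat D),\mathbf y(D))\le2v. \tag{2}$$
Unless errors are mentioned, $v=0$.

A *random $(q,w)$-matrix* has $m=qw$ tests, arranged in $w$ blocks of $q$. Each subject joins one uniformly random test in each block, all choices being independent. This is a standard constant column weight design; compare [22].

## III. Approximate recovery

### A. Lower bounds on the number of tests

Part (a) below is the usual counting bound. Part (b), which uses a calculation of Mézard and Toninelli [23], shows that dropping the Poisson condition costs at least 44% more tests.

**Theorem 1.** Let $\tau=o(1)$. Suppose that a matrix and a deterministic decoder satisfy $\Pr(|\hat D\triangle D|\le\tau\lambda)\ge1/2$ for every prior in some class.

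(a) If the class contains the uniform prior, then $m\ge(1-o(1))\lambda\log_2(n/\lambda)$.

(b) If the class is $\mathfrak B(\lambda,1)$ and $\lambda/\log n\to\infty$, then $m\ge\frac{1-o(1)}{\log2}\,\lambda\log_2(n/\lambda)$.

*Proof.* (a) Enlarge $\tau$ so that $\tau\sqrt\lambda\to\infty$. Then $|D|\ge(1-\tau)\lambda$ with probability $1-o(1)$, and each such set has probability at most $(\lambda/n)^{(1-\tau)\lambda}$. The decoder succeeds on at most $2^m(en/(\tau\lambda))^{\tau\lambda}$ sets, which gives the claim.

(b) The class contains point masses, so the decoder succeeds on every set of size at most $\lambda$. Call a subject a *candidate* if all its tests are positive. Fix a small $\epsilon>0$. If $|D|\le(1-\epsilon)\lambda$, there are at most $2\tau\lambda$ candidates outside $D$. Otherwise, adding $\lfloor2\tau\lambda\rfloor+1$ of them would give two sets with the same results that cannot both be decoded successfully.

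Now make each subject defective with probability $u=(1-2\epsilon)\lambda/n$. The expected number of candidates is at most $\lambda+ne^{-\Omega(\lambda)}\le2\lambda$. By the inequalities of Harris and Jensen, it is at least
$$\sum_i\prod_{b\ni i}\big(1-e^{-u|b|}\big)\ge n\exp\Big(\frac1n\sum_b|b|\log(1-e^{-u|b|})\Big)\ge n\exp\Big(-\frac{m\log^22}{nu}\Big),$$
since $-x\log(1-e^{-x})\le\log^22$. Comparing the two bounds and letting $\epsilon\to0$ finishes the proof. ∎

### B. A matching upper bound for all priors in the Poisson regime

Fix $\delta\in(0,1]$, put $\kappa=1/(1+\delta)$, and take a random $(q,w)$-matrix with
$$q=\lceil(1+\delta)\lambda/\log2\rceil,\qquad w\ge(1+\delta)\log(n/\lambda). \tag{3}$$

The *mass* of a set $B$ of subjects is $\|B\|=|B|/q$. For a fixed matrix and a uniformly random test $b$, let $N_B=|B\cap b|$. Then $\mathbb EN_B=\|B\|$, so $B$ meets at most $\|B\|m$ tests.

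A *family* $\mathcal P$ is a collection of disjoint nonempty sets of subjects, called parts. Let $\mu_{\mathcal P}$ be the law of $(N_P)_{P\in\mathcal P}$, and define
$$I(\mathcal P)=\mathrm{KL}\Big(\mu_{\mathcal P}\,\Big\|\,\bigotimes_{P\in\mathcal P}\mathrm{Poisson}(\|P\|)\Big).$$
This measures how atypical the columns of the parts are.

The chain rule gives two identities. First, let $\mathcal Q$ refine $\mathcal P$ and have the same union. Define a law $\tilde\mu$ by drawing $(N_P)$ from $\mu_{\mathcal P}$, and then assigning each of the $N_P$ units independently to a subpart $Q\subseteq P$ with probability $|Q|/|P|$. Then
$$I(\mathcal Q)-I(\mathcal P)=\mathrm{KL}(\mu_{\mathcal Q}\|\tilde\mu)\ge0. \tag{4}$$
Second, if $F$ is disjoint from all parts of $\mathcal Q$, then
$$I(\mathcal Q\cup\{F\})-I(\mathcal Q)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(N_F\mid(N_Q)_{Q\in\mathcal Q})\,\big\|\,\mathrm{Poisson}(\|F\|)\big). \tag{5}$$

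**Lemma 1.** For any fixed $r,\sigma,\zeta>0$, the following hold with probability $1-o(1)$.

- **(P1)** Every family $\mathcal P$ with at most $r$ parts, whose union $W$ has mass at most $\sigma$, satisfies $I(\mathcal P)\le\kappa\|W\|+1$.
- **(P2)** For every $\rho$ and every set $T$ of $\rho m$ tests, fewer than $40q$ subjects have more than $(\frac12+2\rho)w$ of their tests in $T$.
- **(P3)** Every set of mass at least $\zeta$ meets more than $e^{-2-1/\zeta}m$ tests.

The proof is in the Appendix. These are the only random properties of the matrix used in this section.

For a family $\mathcal P$ with union $W$, form $\mathcal P[D,D']$ by splitting each part according to membership in $D$ and $D'$, appending $D'\setminus W$, and discarding empty sets. Call $\mathcal P$ *$\eta$-stable* if
$$I(\mathcal P[D,D'])\le I(\mathcal P)+\kappa\|D'\setminus W\|+\eta \tag{6}$$
for all sets $D,D'$ of mass at most $1$.

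**Lemma 2.** Fix $\sigma,\eta>0$, and put $J=\lceil(\sigma+1)/\eta\rceil+1$. Suppose that (P1) holds for $5^J$ parts and mass $\sigma+J$. Then every set $S$ of mass at most $\sigma$ is contained in the union of an $\eta$-stable family with at most $5^J$ parts.

*Proof.* Start from $\{S\}$, or from the empty family if $S=\emptyset$. Replace $\mathcal P$ by $\mathcal P[D,D']$ whenever (6) fails. The potential $I(\mathcal P)-\kappa\|W\|$ starts at $-\sigma$ or more, and rises by more than $\eta$ at each step. After $J$ steps there would be at most $5^J$ parts, mass at most $\sigma+J$, and potential above $1$. This contradicts (P1). ∎

The next inequality is the reason that distortion does not help the adversary. In its application, $s$ and $V$ describe how two groups of defectives are spread over the tests. They may be arbitrarily dependent.

**Lemma 3.** Let $0<f\le\log2$. Let $s,V\ge0$ be random variables with $\mathbb Es\le\log2-f$ and $\mathbb E\min(V,2)\ge0.49$. Suppose that
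$$\alpha=\mathbb E[1-e^{-s}],\qquad\beta\ge\mathbb E[e^{-s}(1-e^{-fV})].$$
Then $z=\min(2f,\log2)$ satisfies
$$f\log(z/f)-z\alpha-\beta\log(e^z-1)\ge0. \tag{7}$$

*Proof.* Suppose first that $x=f/\log2\ge1/2$. Then $z=\log2$ and $\alpha\le\mathbb Es\le(1-x)\log2$. So (7) follows from $x\log(1/x)\ge(1-x)\log2$. This holds on $[1/2,1]$ by concavity, since there is equality at both endpoints.

Otherwise $z=2f$. Put $u=1-e^{-z}<1/2$ and
$$c=-\log(e^z-1)=\log\frac{1-u}{u}\ge2(1-2u).$$
The function $\psi(x)=\log\big(1+c(1-e^{-fx})/z\big)$ is concave and increasing, with $\psi(0)=0$. Since $u/z\ge e^{-z}=1-u$,
$$e^{\psi(2)}\ge1+2(1-2u)(1-u)\ge3(1-u)^2=3e^{-4f}.$$
Also $\psi(x)\ge\frac12\psi(2)\min(x,2)$. Therefore
$$f+\mathbb E\psi(V)\ge f+0.245(\log3-4f)>0.269>\log(2-\log2).$$
Jensen's inequality now gives
$$1-\alpha+\frac{c\beta}{z}\ge\mathbb Ee^{-s+\psi(V)}\ge\tfrac12e^{f+\mathbb E\psi(V)}\ge1-\frac{\log2}{2}.$$
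Multiplying by $z=2f$ and rearranging yields (7). ∎

We now show that a set which is sparse in every part of a stable family cannot be confused with any distant set of equal or smaller size.

**Lemma 4.** Let $\tau\in(0,1]$ and $p_0=\min(\tau/4000,\delta/4)$. There are $\zeta,\eta>0$, depending only on $\delta$ and $\tau$, with the following property. Assume (P2) and (P3), and let $\mathcal P$ be $\eta$-stable with union $W$. Let $D\subseteq W$ satisfy
$$\|D\|\le(1-p_0)\log2,\qquad|D\cap P|\le p_0|P|\quad\text{for all }P\in\mathcal P.$$
Then every $D'\subseteq[n]$ with $|D'|\le|D|$ and $\|D\setminus D'\|\ge\tau$ has $d_H(\mathbf y(D),\mathbf y(D'))>\eta m$.

*Proof.* Define, in this order,
$$\beta_0=0.07e^{-10}(1-e^{-\tau/5}),\quad\Delta=\frac{(1-\kappa)\beta_0}{8},\quad\Lambda=\log\frac1{\Delta\beta_0},\quad\zeta=\frac\Delta\Lambda,\quad c=e^{-2-1/\zeta}.$$
Choose $\eta>0$ so small that
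$$\eta+\sqrt\eta<\min\Big\{\frac c4e^{-4/c},\frac{\beta_0}4\Big\},\qquad(\Lambda+1)\eta+\frac{2\sqrt\eta}{\beta_0}\le\Delta. \tag{8}$$
Suppose, for a contradiction, that $d_H(\mathbf y(D),\mathbf y(D'))\le\eta m$. Put
$$A=D\cap D',\quad R=D\setminus D',\quad B=(D'\cap W)\setminus D,\quad F=D'\setminus W.$$
Write $k=\|R\|\ge\tau$ and $f=\|F\|$. Since $|D'|\le|D|$, we have $f\le k$.

*Step 1: inside $W$, the sets behave like random samples.* Let $\mathcal Q=\mathcal P[D,D'\cap W]$ and $\mu=\mu_{\mathcal Q}$. By (4), (6) and Pinsker's inequality, $\mu$ and $\tilde\mu$ differ by at most $\sqrt\eta$ on every event.

Let $a_P\le d_P\le p_0$ be the densities of $A$ and $D$ in $P$, and define
$$s=\sum_PN_P\log\frac1{1-a_P},\quad t=\sum_PN_P\log\frac1{1-d_P},\quad V=\frac1k\sum_P(d_P-a_P)N_P.$$
Under $\tilde\mu$, conditionally on $(N_P)$, the events $N_A=0$ and $N_D=0$ have probabilities $e^{-s}$ and $e^{-t}$. The bounds $x\le-\log(1-x)\le x/(1-x)$ give
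$$\mathbb Es\le\log2-k,\qquad\mathbb Et\le\log2,\qquad t-s\ge kV. \tag{9}$$
Moreover, $\mathbb EV=1$.

*Step 2: $B$ is small.* Suppose that $\|B\|\ge\zeta$. By (P3) and Step 1, $\tilde\mu(N_B>0)\ge c/2$. Given $(N_P)$, conditioning on $N_D=0$ leaves the units independent and can only raise the chance that each is assigned to $B$. By Markov's inequality, $t>4/c$ with probability at most $c/4$. Hence
$$\tilde\mu(N_B>0,\ N_D=0)\ge\frac c4e^{-4/c}.$$
Any actual test of this kind separates $D$ from $D'$, so the left side is at most $\eta+\sqrt\eta$. This contradicts (8). Thus $\|B\|<\zeta$.

*Step 3: $R$ cannot be concentrated on few tests.* Give each subject in $P$ the weight $d_P-a_P\le p_0$. The total weight is $kq$, and $kV$ is the weight in the random test. Let $T$ be the set of tests with $V>2$, and write $|T|=\rho m$. By (P2),
$$\mathbb E[V\mathbf 1_T]\le\tfrac12+2\rho+40p_0/k\le0.51+2\rho.$$
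It follows that $\mathbb E\min(V,2)=1-\mathbb E[V\mathbf 1_T]+2\rho\ge0.49$.

Let $\alpha=\mu(N_A>0)$ and $\beta=\mu(N_A=0,\ N_R>0)$, and let $\tilde\alpha,\tilde\beta$ be the same probabilities under $\tilde\mu$. By (9),
$$\tilde\alpha=\mathbb E[1-e^{-s}],\qquad\tilde\beta=\mathbb E[e^{-s}-e^{-t}]\ge\mathbb E[e^{-s}(1-e^{-kV})]. \tag{10}$$
The bound on $\mathbb E\min(V,2)$ gives $\Pr(V\ge1/5)\ge0.14$, while $\Pr(s>10)\le0.07$. Therefore $\tilde\beta\ge\beta_0$.

*Step 4: appending $F$ violates stability.* Call a test *irregular* if $N_D=0<N_F$, or if $N_A=N_F=0<N_R$. An irregular test either meets $B$ or separates $D$ from $D'$. So irregular tests form a fraction at most $\zeta+\eta$ of all tests. Every other test with $N_A=0<N_R$ meets $F$, and hence
$$f\ge\beta-\zeta-\eta\ge\beta_0/2.$$

Put $z=\min(2f,\log2)\ge\beta_0$ and
$$h=N_F\log(z/f)-\Lambda\mathbf 1\{\text{irregular}\}.$$
Condition on the counts of the parts of $\mathcal Q$. If $N_F$ were Poisson$(f)$, the mean of $e^h$ would be $e^{-f}$ times
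$$\begin{cases}e^z,&N_A>0,\\ e^z-1+e^{-\Lambda},&N_A=0<N_R,\\ 1+e^{-\Lambda}(e^z-1),&N_D=0.\end{cases}$$
Apply the variational inequality $\mathrm{KL}(\nu\|\pi)\ge\mathbb E_\nu h-\log\mathbb E_\pi e^h$ inside (5). Since $z\le e^z-1\le1$, we obtain
$$I(\mathcal P[D,D'])-I(\mathcal Q)\ge f+\big[f\log(z/f)-z\alpha-\beta\log(e^z-1)\big]-\frac{e^{-\Lambda}}z-\Lambda(\zeta+\eta).$$
Replacing $\alpha,\beta$ by $\tilde\alpha,\tilde\beta$ changes the bracket by at most $2\sqrt\eta/z$. After this replacement the bracket is nonnegative, because Lemma 3 applies by (9), Step 3 and $f\le k$. The left side is at most $\kappa f+\eta$, by (4) and (6). Therefore
$$4\Delta\le(1-\kappa)f\le\frac{e^{-\Lambda}}{\beta_0}+\Lambda\zeta+(\Lambda+1)\eta+\frac{2\sqrt\eta}{\beta_0}\le3\Delta,$$
a contradiction. ∎

**Theorem 2.** For all $\delta,\tau\in(0,1]$ there is $\gamma>0$ such that, with probability $1-o(1)$, the random matrix (3) has the following property for $v\le\gamma m$. For *every* prior in $\mathfrak P(\lambda,\gamma)$, with probability at least $1-\tau$ over $D$, the decoder satisfies $|\hat D\triangle D|\le\tau\lambda$ under every pattern of at most $v$ errors.

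Consequently, for any $\gamma=o(1)$, there are matrices with
$$m=(1+o(1))\,\lambda\log_2(n/\lambda)$$
that misclassify $o(\lambda)$ subjects with probability $1-o(1)$, uniformly over $\mathfrak P(\lambda,\gamma)$, despite $\gamma m$ adversarial errors.

*Proof.* Take $p_0,\zeta,\eta$ from Lemma 4 applied with $\tau'=\tau/12$. Put $L=\lceil1/p_0\rceil$ and $\eta'=\min(\eta/4,\tau')$. Let $r$ be the bound on the number of parts in Lemma 2 for $\sigma=2L$. Fix a matrix with the required instances of (P1)–(P3), and then any prior in $\mathfrak P(\lambda,\gamma)$. None of the constants so far depends on $\gamma$.

Generate $D$ in two rounds. First draw $L$ independent copies $\xi^{(1)},\dots,\xi^{(L)}$ of the vector of cluster indicators, and let $S$ be the union of the resulting $L$ defective sets. Then, independently for each $j$, let $\xi_j$ be a uniformly chosen one of $\xi_j^{(1)},\dots,\xi_j^{(L)}$. The resulting set $D$ has the given prior, and $D\subseteq S$. By (1) and Chebyshev's inequality, except with probability $\gamma+4\gamma/\delta^2$,
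$$\|S\|\le2L,\qquad|D|\le(1+\delta/2)\lambda\le(1-p_0)q\log2.$$

After the first round, choose an $\eta$-stable family $\mathcal P$ covering $S$ by Lemma 2. If $\|S\|>2L$, use the empty family instead. Define
$$Z_P=\sum_j\xi_j|K_j\cap P|\ge|D\cap P|,\qquad M_i=\sum_{l=1}^L\sum_{j:i\in K_j}\xi_j^{(l)}.$$
Conditionally on the first round, $Z_P$ has mean
$$\frac1L\sum_{i\in P}M_i\le p_0|P|+\frac1L\sum_{i\in P}\binom{M_i}2.$$
As $M_i$ is a sum of independent indicators, $\mathbb E\binom{M_i}2\le L^2\pi_i^2/2$. The sum of the conditional variances of the $Z_P$ has expectation at most $\sum_jp_j|K_j|^2\le\gamma\lambda^2$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\sum_P\big(|D\cap P|-p_0|P|\big)_+\le\lambda\big(L\gamma/2+\sqrt{r\gamma}\big).$$
Choose $\gamma\le\eta/4$ sufficiently small. By Markov's inequality, with total probability at least $1-\tau$, deleting at most $\eta'q$ subjects from $D$ leaves a set $D_0$ that satisfies the hypotheses of Lemma 4. Rounding accounts for at most $r$ of these deletions.

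On this event, let $\hat D$ be any set satisfying (2). Delete at most $\eta'q$ of its members to obtain $D'$ with $|D'|\le|D_0|$. Then
$$d_H(\mathbf y(D_0),\mathbf y(D'))\le2v+2\eta'm\le\eta m,$$
so $|D_0\setminus D'|<\tau'q$ by Lemma 4. Since $q\le3\lambda$ for large $n$,
$$|\hat D\triangle D|\le2|D\setminus\hat D|\le4\tau'q\le\tau\lambda.$$
For the final assertion, take the least $w$ allowed by (3) and let $\delta,\tau\to0$ sufficiently slowly. ∎

## IV. Exact recovery

### A. Lower bound on the number of tests

The Poisson condition alone does not permit exact recovery at the counting bound, because an adversary can arrange for a few defectives to be masked by the others.

**Theorem 3.** Let $3/\lambda\le p\le1/2$ and $n\ge\lambda^2$. For every matrix with
$$m\le\frac{\lambda^2p}{100\log^2(\lambda p)},$$
there is a prior in $\mathfrak B(\lambda,p)$ under which every decoder, even one that knows the prior, has $\Pr(\hat D\ne D)>1/5$.

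*Proof.* Put $L=\log(\lambda p)\ge1$, $M=\lfloor1/p\rfloor$ and $u=\lambda/(2n)\le p$. While some test contains between $1$ and $3L/p$ remaining subjects, discard those subjects. At most $3Lm/p\le n/2$ are discarded. Let $U$ be the remaining set and $n_b=|b\cap U|$. Each nonzero $n_b$ exceeds $3L/p$.

Let $n_0=M+L/u\le3Ln/\lambda$, and give test $b$ the weight $\omega_b=\min\{1,e^{-u(n_b-n_0)}\}$. Since $n_0\ge1/u$, we have $n_b\omega_b\le n_0$. So the average of $\sum_{b\ni x}\omega_b$ over $x\in U$ is at most $6mL/\lambda\le0.06\lambda p/L$. Choose $X\subseteq U$ with $|X|=M$ and
$$\sum_{x\in X}\sum_{b\ni x}\omega_b\le0.06M\lambda p/L. \tag{11}$$

Give each member of $X$ probability $p$. In every test that meets $X$ and has $n_b\le n_0$, give probability $p$ to $\lceil L/p\rceil$ members of $U\setminus X$. Give the rest of $U$ probability $u$, and all other subjects probability $0$. By (11), the probabilities sum to at most $1+0.12\lambda+\lambda/2\le\lambda$.

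A test $b$ meeting $X$ has no defective outside $X$ with probability at most $e^{-L}\omega_b$. Let $H$ be the set of $x\in X$ all of whose tests meet $D\setminus X$. By (11), $\mathbb E|H|\ge0.94M$.

Condition on $D\setminus X$. The alternatives $D\cap X=\emptyset$ and $D\cap X=\{x\}$, for $x\in H$, give identical results, and each has probability at least $p(1-p)^{M-1}$. The decoder is correct on at most one of them. Its error probability is thus at least
$$0.94\,Mp(1-p)^{M-1}\ge0.94\cdot\tfrac23\cdot e^{-1}>\tfrac15.\qquad∎$$

### B. Upper bounds on the number of tests

*1) Small probabilities.* We keep $q$ as in (3) and set
$$w=\big\lceil\max\{(1+\delta)\log(n/\lambda),\ 0.7\log(n\lambda^2)\}\big\rceil. \tag{12}$$
Let $c_0=10^{-4}$, $p_0=\delta/4$ and $\sigma=(1-p_0)(\log2)/p_0$. A set *hides* a subject $x$ if fewer than $c_0w$ of the tests of $x$ avoid that set. A *sample* of $S$ keeps each member independently with probability $p_0$. Let $X(S)$ be the set of $x\notin S$ that are hidden by a sample of $S$ with probability at least $1/(\lambda\log\lambda)$.

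**Lemma 5.** With probability $1-o(1)$, the matrix has both of the following properties.

(a) $|X(S)|\le200\sigma q$ for every $S$ with $\|S\|\le\sigma$.

(b) Every $B$ with $1\le|B|<q$ satisfies $\sum_b(|B\cap b|-1)_+<4|B|w/\log(q/|B|)$.

*Proof.* (a) Fix $S$ and its columns. A sample meets test $b$ with probability $1-e^{-t_b}$, where $t_b=-|S\cap b|\log(1-p_0)$ has average at most $\log2$.

For $t\ge0$ we have $(1-e^{-t})^3\le t/3$. Indeed, $(1-e^{-t})^3/t$ is maximized at the root $t>1.9$ of $e^t=1+3t$, where it equals $27t^2/(1+3t)^3<0.325$.

Take three independent samples, and let $T$ be the set of tests meeting all three. Then $\mathbb E|T|\le m(\log2)/3<0.2311m$. Each of the $3|S|$ sampling decisions changes $|T|$ by at most $w$. The bounded differences inequality gives $\Pr(|T|>0.232m)\le e^{-\Omega(q)}$.

A subject hidden by all three samples has at least $(1-3c_0)w$ of its tests in $T$. If $|T|\le0.232m$, a fresh random column does so with probability at most $e^{-1.45w}$. This is the Chernoff–Hoeffding bound, as the binary relative entropy of $0.9997$ with respect to $0.232$ exceeds $1.45$.

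On the other hand, if $x\in X(S)$, then with probability at least $\frac12(\lambda\log\lambda)^{-3}$ all three samples hide $x$ and $|T|\le0.232m$. Markov's inequality over the column of $x$ gives
$$\Pr(x\in X(S))\le2(\lambda\log\lambda)^3e^{-1.45w}\le\frac\lambda ne^{-0.02w},$$
where we used $n\lambda^2\le e^{w/0.7}$ and $\log\lambda\le w$.

Given the columns of $S$, these events are independent over $x\notin S$. So at least $200\sigma q$ of them occur with probability at most $e^{-4\sigma m}$. There are at most $(n+1)^{\sigma q}\le e^{2\sigma m}$ choices of $S$, and (a) follows.

(b) Let $j=|B|$, and reveal the $jw$ placements of its members one at a time. The sum counts placements into an already occupied test, and each placement is of this kind with conditional probability at most $j/q$. The failure probability for $B$ is therefore at most $2^{jw}e^{-4jw}$. Summing over the at most $n^j\le e^{2jw}$ sets of each size gives $o(1)$. ∎

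**Theorem 4.** Let $p=o(1/\lambda)$ and $v\le10^{-5}\log n$. There are matrices with
$$m=(1+o(1))\,\lambda\max\{\log_2(n/\lambda),\ 0.7\log_2(n\lambda^2)\}$$
for which $\hat D=D$ with probability $1-o(1)$, uniformly over $\mathfrak B(\lambda,p)$, despite $v$ adversarial errors. For $\lambda\le n^{1/8}$, this is the counting bound $(1+o(1))\lambda\log_2(n/\lambda)$.

*Proof.* Fix $\delta\in(0,1]$ and $0<\tau\le e^{-16/c_0}$. Take a matrix with parameters (12) that satisfies Theorem 2 and Lemma 5, and take any prior in $\mathfrak B(\lambda,p)$.

Form $S$ by including each subject $i$ independently with probability $p_i/p_0$, and let $D$ be a sample of $S$. Since $\sigma q\ge(1+\delta/2)\lambda/p_0$, the Chernoff bound gives $\Pr(\|S\|>\sigma)\le e^{-\Omega(\lambda)}$.

Whether $D\setminus\{x\}$ hides $x$ is independent of whether $x\in D$. Hence the probability that some defective is hidden by the others is at most
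$$\sum_xp_x\Pr(D\setminus\{x\}\text{ hides }x)\le\lambda e^{-\Omega(\lambda)}+201\sigma qp+\frac1{\log\lambda}=o(1).$$
The first term covers the case $\|S\|>\sigma$. When $\|S\|\le\sigma$, the second covers $x\in S\cup X(S)$ and the third covers all other $x$.

Thus, with probability at least $1-\tau-o(1)$, we have $|\hat D\triangle D|\le\tau\lambda$, and every defective is the only defective in at least $c_0w$ tests. Suppose that this happens and that $B=\hat D\triangle D$ is nonempty. By (2), the set $R=D\setminus\hat D$ has $|R|\ge|B|/2$.

At least $c_0|R|w$ tests have a member of $R$ as their only defective. All but $2v\le c_0w/2$ of them also meet $\hat D\setminus D$. Therefore
$$\sum_b(|B\cap b|-1)_+\ge c_0|B|w/4.$$
Since $\log(q/|B|)\ge16/c_0$, this contradicts Lemma 5(b). So $\hat D=D$. Finally, let $\delta,\tau\to0$ sufficiently slowly. ∎

*2) Larger probabilities.* The next theorem matches Theorem 3 up to logarithmic factors, and up to a constant factor when $p$ is constant and $\lambda$ is polynomial in $n$. Part (a) uses a list-disjunctness argument as in [15], [16] and the definite defectives decoder of [21]. Part (b) uses the Kautz–Singleton construction [24].

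**Theorem 5.** The following hold with decoding time $O(mn)$.

(a) For $\epsilon\in(0,1)$, one matrix with $m=O(\lambda(1+\lambda p/\epsilon)\log n)$ has error probability at most $\epsilon+o(1)$ throughout $\mathfrak B(\lambda,p)$.

(b) If $\lambda\ge n^\theta$ for a fixed $\theta>0$, one explicit matrix with $m=O(\lambda^2/\log^2\lambda)$ has error probability $o(1)$ throughout $\mathfrak B(\lambda,1/2)$.

*Proof.* (a) Put $\ell=\min\{\lfloor\lambda\rfloor,\lceil\epsilon/p\rceil\}$, $q=\lceil1024\lambda\rceil$ and $w=\lceil16(\lambda/\ell)\log_2n\rceil$. With probability $1-o(1)$, the random $(q,w)$-matrix has the following property. Whenever $\emptyset\ne X\subseteq B$, $|B|\le4\lambda$ and $|X|w\ge4|B|\log_2n$, some $x\in X$ has more than $w/2$ tests that contain no other member of $B$.

To see this, reveal the columns of $X$ last. Failure requires at least $|X|w/4$ of their placements to fall in occupied tests. This has probability at most $2^{|X|w}256^{-|X|w/4}\le n^{-4|B|}$, and there are at most $(2n)^j$ pairs $(X,B)$ with $|B|=j$.

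The property has two consequences. Two subjects share fewer than $w/2$ tests. Also, if $|G|\le3\lambda$, then the set $H(G)$ of subjects $x$ with at least $w/2$ tests meeting $G\setminus\{x\}$ has fewer than $\ell$ members.

As before, a candidate is a subject whose tests are all positive. The decoder outputs each candidate that is the only candidate in some test, so it never outputs a nondefective. Let $E_x$ be the event that it would miss $x$ if the defective set were $D\cup\{x\}$. This event does not depend on the status of $x$.

Every candidate for $D\cup\{x\}$ other than $x$ lies in $G=D\cup H(D)$. Hence $E_x$ implies $x\in H(G)$, and at most $\ell-1$ of the events $E_x$ occur when $|D|\le2\lambda$. The error probability is at most
$$\Pr(|D|>2\lambda)+\sum_xp_x\Pr(E_x,\ |D\cup\{x\}|\le2\lambda)\le o(1)+p(\ell-1)\le\epsilon+o(1).$$

(b) Let $r=\lceil1/\theta\rceil$, and let $q$ be the least prime above $4r\lambda/\log\lambda$. For large $n$ we have $q^{r+1}\ge n$, so we can assign distinct polynomials of degree at most $r$ over $\mathbb F_q$ to the subjects. Index the tests by $\mathbb F_q^2$, and put each subject in the $q$ tests on the graph of its polynomial. Two subjects share at most $r$ tests.

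Fix $x$. For $b\ni x$, let $t_b=\sum_{i\in b\setminus\{x\}}p_i$, so that $\sum_{b\ni x}t_b\le r\lambda$. The probability $g_b$ that $b$ avoids $D\setminus\{x\}$ is at least $4^{-t_b}$. By convexity, $\sum_{b\ni x}g_b\ge q4^{-r\lambda/q}\ge\sqrt\lambda$ for large $n$.

Finner's inequality [25] states that if events $A_b$ are determined by independent variables, each of which affects at most $r$ events, then $\Pr(\bigcap_bA_b)\le\prod_b\Pr(A_b)^{1/r}$. So all tests of $x$ meet $D\setminus\{x\}$ with probability at most $e^{-\sqrt\lambda/r}=o(1/n)$. With probability $1-o(1)$, the candidates are therefore exactly the defectives. ∎

## V. Summary of the results and discussion

Table I lists the number of tests needed when one matrix and one decoder must serve a whole class of priors.

**Table I.** Universal nonadaptive group testing. Throughout, $p\ge\lambda/n$. The last two rows are for error probability $1/5$.

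| Recovery | Class and range | Number of tests | Theorems |
|---|---|---|---|
| $o(\lambda)$ mistakes | Poisson regime | $(1+o(1))\lambda\log_2(n/\lambda)$ | 1(a), 2 |
| $o(\lambda)$ mistakes | $\mathfrak B(\lambda,1)$, $\lambda\gg\log n$ | at least $1.44\,\lambda\log_2(n/\lambda)$ | 1(b) |
| Exact | $p=o(1/\lambda)$, $\lambda\le n^{1/8}$ | $(1+o(1))\lambda\log_2(n/\lambda)$ | 1(a), 4 |
| Exact | $3/\lambda\le p\le1/2$, $\lambda\le\sqrt n$ | $\Omega(\lambda^2p/\log^2(\lambda p))$ and $O(\lambda^2p\log n)$ | 3, 5(a) |
| Exact | constant $p\le1/2$, $n^\theta\le\lambda\le\sqrt n$ | $\Theta(\lambda^2/\log^2\lambda)$ | 3, 5(b) |

For approximate recovery, the premise of Poisson GT holds in a strong form. Knowing only $\lambda$ costs nothing to first order compared with the uniform prior, even when the population is chosen against the matrix.

For exact recovery, the relevant parameter is $\lambda p$, which bounds the quantity $\sum_ip_i^2$ in Le Cam's theorem. In the range of Theorem 4, the counting bound is attained when $\lambda p\to0$. By Theorem 3, not even $O(\lambda\log n)$ tests suffice once $\lambda p\gg\log n\,(\log\log n)^2$.

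Three questions remain open. The matrices in Theorems 2 and 4 are not explicit and their decoder uses exhaustive search, and we do not know whether the universal rate can be reached efficiently. The exponent $1/8$ in Theorem 4 is not claimed to be optimal; by [6], it cannot exceed $\log2/(1+\log2)\approx0.409$. Finally, a logarithmic gap separates Theorems 3 and 5(a).

## Appendix: Proof of Lemma 1

*Property (P1).* Fix a family $\mathcal P$ with union $W$. The array $(|P\cap b|)_{P,b}$ has the law of independent Poisson$(\|P\|)$ variables, conditioned on summing to $|P|$ in each block for each part. Since $\Pr(\mathrm{Poisson}(j)=j)\ge1/(e\sqrt j)$, the conditioning event has probability at least $(e\sqrt{\sigma q})^{-rw}=e^{-o(m)}$. Before conditioning, the $m$ count vectors are independent with a common product Poisson law $\pi$. They have a prescribed empirical law $\mu$ with probability at most $e^{-m\mathrm{KL}(\mu\|\pi)}$ [26, Ch. 11].

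Only $e^{o(m)}$ empirical laws are possible. For any fixed integer $L\ge2$, at most $\sigma m/L$ tests contain more than $L$ members of $W$. The multiplicities of the other count vectors can be chosen in at most $(m+1)^{(L+1)^r}$ ways. The exceptional vectors, padded with zeros, form a list of $r\lfloor\sigma m/L\rfloor$ nonnegative integers with sum at most $\sigma m$. There are $\exp(O(m\log L/L))$ such lists, and $L$ is arbitrary.

It follows that
$$\Pr\big(I(\mathcal P)>\kappa\|W\|+1\big)\le\exp\big(-\kappa w|W|-m+o(m)\big).$$
The number of families with $|W|=j\le\sigma q$ is at most
$$\binom njr^j\le(n/\lambda)^je^\lambda r^j\le\exp(\kappa wj+O(q)).$$
Since $w\to\infty$, we have $q=o(m)$. The total failure probability is thus $e^{-m+o(m)}$.

*Property (P2).* Fix $T$, and let $Z$ be the number of tests of a given subject that lie in $T$. By the AM–GM inequality over blocks, $\mathbb Ee^{3Z}\le(1+(e^3-1)\rho)^w$. With $a=(e^3-1)/6$, concavity of the logarithm gives
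$$\log(1+(e^3-1)\rho)\le\log a+\frac1a-1+6\rho<0.48+6\rho.$$
Hence $\Pr(Z>(\frac12+2\rho)w)\le e^{-1.02w}$. A union bound over $T$ and over sets of $40q$ subjects bounds the failure probability by
$$2^m(n/\lambda)^{40q}e^{-40.8m}\le2^me^{-0.8m}=o(1).$$

*Property (P3).* Let $j=\lceil\zeta q\rceil$ and $\rho=e^{-2-1/\zeta}$. By AM–GM again, all tests of $j$ given subjects lie in a given set of at most $\rho m$ tests with probability at most $\rho^{wj}$. For large $n$ we have $\binom nj\le e^{2wj}$. The failure probability is therefore at most $2^me^{-wj/\zeta}\le(2/e)^m$. ∎
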